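# NECESSARY AND SUFFICIENT CONDITIONS FOR EXPONENTIAL BOUNDS OF MEAN ERROR IN REGRESSION WITH A DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X\in R^r$ have a density, let $E|Y|<\infty$, and let $D$ be the mean absolute error, given the data, of a regression estimate based on $n$ labelled and $N_n\ge0$ unlabelled observations. We determine when an estimate that is consistent at all such laws can satisfy $P\{D\ge\varepsilon\}\le e^{-cn}$. At a single law, the necessary and sufficient condition is $E\operatorname{ess\,sup}(|Y|\mid X)<\infty$ if $\liminf N_n/n<\infty$. If $N_n/n\to\infty$, it is $E\log E(e^{t|Y|}\mid X)<\infty$ for some $t>0$. Thus, without unlabelled data, Gaussian noise excludes the bound for every consistent estimate.

For any class of laws having finite Kullback–Leibler divergence from one common such law, we characterize when a single estimate has the bound throughout the class. A slowly truncated kernel estimate has it whenever any consistent estimate does. For bounded noisy responses, no unlabelled data and small $\varepsilon$, we also find the exact exponent of the kernel estimate and show that no consistent estimate has a larger one.

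## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with a common law $P$ on $R^r\times R$. Write $F$ for the design, that is, the law of $X$, and put $Q(x)=E(Y\mid X=x)$. Denote by $\mathcal P$ the set of laws for which $E|Y|<\infty$ and $F$ has a density $f$. Given a probability density $K$ and a bandwidth $h=h_n$, put $K_h(x)=h^{-r}K(x/h)$. The estimate of Nadaraya (1964) and Watson (1964) is

$$Q_n(x)=\sum_{i=1}^nK_h(X_i-x)Y_i\Big/\sum_{i=1}^nK_h(X_i-x),\tag{1}$$

with $0/0$ read as the sample mean. The mean error of an estimate $g_n(x)$, assumed jointly Borel in $x$ and the data, is

$$D(g_n)=\int|g_n(x)-Q(x)|\,F(dx).$$

We call $g_n$ *consistent* if $D(g_n)\to0$ in probability at every $P\in\mathcal P$. It has an *exponential bound at $P$* if for every $\varepsilon>0$ there is $c>0$ such that

$$P\{D(g_n)\ge\varepsilon\}\le e^{-cn}\quad\text{for all large }n.\tag{2}$$

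Strengthening a theorem of Devroye and Wagner (1980b), Zhao (1985) proved (2) for $Q_n$ when $Y$ is bounded, $F$ has a density, $K$ is bounded away from zero near the origin, and

$$h\to0,\qquad nh^r\to\infty.\tag{3}$$

Devroye and Krzyżak (1989) removed the density for regular kernels. For nearest neighbor estimates, see Devroye, Györfi, Krzyżak and Lugosi (1994). These bounds all require bounded $Y$. For almost sure convergence with unbounded $Y$, see Walk (2005) and Hansmann, Kohler and Walk (2019). For deviations at a point under regularity assumptions, see Mokkadem, Pelletier and Thiam (2007) and Ben-Hamou and Guyader (2023). In density estimation the analogue of (2) holds for every density (Devroye, 1983), and exact exponents were studied by Louani (2000) and by Beirlant, Devroye, Györfi and Vajda (2001).

Zhao aimed to obtain (2) under the weakest possible conditions. We ask what these conditions are when the estimate may be chosen freely.

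To locate the difficulty, we allow the estimate to use $N_n\ge0$ further design points $X_{n+1},\dots,X_{n+N_n}$ without their responses. There are two cases:

$$\text{Case I: }\liminf N_n/n<\infty;\qquad\qquad\text{Case II: }N_n/n\to\infty.$$

The usual problem, $N_n=0$, belongs to Case I.

Let $R(x)\le\infty$ be the essential supremum of $|Y|$ given $X=x$. For $k\ge0$ and $0<t<\infty$, define

$$H_{t,k}(P)=\frac1t\int\log E\big(e^{t(|Y|-k)_+}\mid X=x\big)F(dx),\qquad H_{\infty,k}(P)=\int(R-k)_+\,dF.$$

We modify (1) as follows. For a function $\varphi$ on $R$, write

$$b_n[\varphi](x)=\frac1n\sum_{i=1}^nK_h(X_i-x)\varphi(Y_i),\qquad a_n=b_n[1].$$

Let $a_n'$ be the density estimate $a_n$ computed from all $n+N_n$ design points, with the same $h$. With $\tau_L(y)=\max(-L,\min(y,L))$ and positive integers $L=L_n\to\infty$, put

$$Q_n^*=b_n[\tau_L]/d_n,\qquad d_n=\max(a_n,a_n',1/L).\tag{4}$$

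A floor in the denominator goes back to Spiegelman and Sacks (1980). In Theorem 1 we assume that, for some positive constants,

$$\alpha I(\|x\|\le\rho_0)\le K(x)\le\beta I(\|x\|\le\rho_1).\tag{5}$$

A class $\mathcal C\subset\mathcal P$ *has a reference law* if there is $P_0\in\mathcal P$ such that the Kullback–Leibler divergence $KL(P\|P_0)$ is finite for all $P\in\mathcal C$. No uniform bound is required. Every countable class has a reference law. So does the class of all $P\in\mathcal P$ with a bounded joint density and $E\log(1+\|X\|)<\infty$. Similarly, $\mathcal C$ *has a reference design* if $KL(F\|F_0)<\infty$ throughout $\mathcal C$ for some $F_0$ with a density. This is a weaker requirement.

**Theorem 1.** *Assume (3) and (5). Then $Q_n^*$ is consistent for every $L_n\to\infty$. If $\mathcal C\subset\mathcal P$ has a reference law, the following are equivalent.*

*(a) Some consistent estimate has an exponential bound at every $P\in\mathcal C$.*

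*(b) For every $\varepsilon>0$, the class $\mathcal C$ can be covered by countably many weakly closed sets of laws, on each of which $H_{t,k}\le\varepsilon$ for some $t$ and $k$ depending on the set. Here $t=\infty$ in Case I, and $0<t<\infty$ in Case II.*

*(c) There is a sequence $\ell_n\to\infty$ such that $Q_n^*$ has an exponential bound at every $P\in\mathcal C$ whenever $L_n\to\infty$ and $L_n\le\ell_n$.*

*If $\mathcal C$ only has a reference design, then (b) $\Rightarrow$ (c) $\Rightarrow$ (a) still holds. In that case (a) implies (b) provided that, for each $x$, the estimate $g_n(x)$ in (a) is continuous in the data.*

The sequence $\ell_n$ depends on the class. It comes from a compactness argument and is not explicit.

**Corollary 1.** *Let $P\in\mathcal P$. Some consistent estimate has an exponential bound at $P$ if and only if*

$$\int R\,dF<\infty\quad\text{(Case I)},\qquad E\log E(e^{t|Y|}\mid X)<\infty\ \text{ for some }t>0\quad\text{(Case II)}.$$

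*Otherwise (2) fails for every consistent estimate, every $\varepsilon>0$ and every $c>0$.*

In the usual problem, therefore, no consistent estimate satisfies (2) even when $X$ is uniform and $Y$ is an independent standard normal variable. The reason is that, with probability about $e^{-\delta n}$, a region of mass $\delta$ receives only observations with extreme responses. The sample then looks typical of a law under which the region is rare and $Q$ is large there. A consistent estimate must follow that law, but its error is weighted by the true $F$. Unlabelled data reveal the true weight, provided that $N_n/n\to\infty$.

The next corollary treats conditions on the law $G$ of $Y$ alone. In Case I, call $G$ *light* if its support is bounded. In Case II, call it light if $\int e^{t|y|}G(dy)<\infty$ for some $t>0$.

**Corollary 2.** *Let $G$ have a finite first absolute moment, and let $\Gamma$ be the class of laws with $X$ uniform on $[0,1]^r$ and $Y\sim G$. Some consistent estimate has an exponential bound throughout $\Gamma$ if and only if $G$ is light.*

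*If $G$ is carried by the integers and is not light, then for every consistent estimate there is a law in $\Gamma$ with $Y=Q(X)$ a.s. at which (2) fails for all $\varepsilon,c>0$.*

Each noiseless law in $\mathcal P$ satisfies the condition of Corollary 1. Hence no one estimate has an exponential bound at all the laws where some estimate has one. This is why Theorem 1 is stated for classes.

Our second theorem identifies the best exponent for bounded $Y$. Let $J_x$ be the smallest closed interval carrying the law of $Y$ given $X=x$. Put

$$\chi_x(q)=\inf_{t\in R}E\big(e^{t(Y-q)}\mid X=x\big),\qquad \varepsilon_1=\int\max_{y\in J_x}|y-Q(x)|\,F(dx).$$

For $\varepsilon<\varepsilon_1$, define $B(\varepsilon)$ by

$$e^{-B(\varepsilon)}=\sup\Big\{\int\chi_x(q(x))F(dx):\ q\text{ Borel},\ q(x)\in J_x,\ \int|q-Q|\,dF>\varepsilon\Big\}.\tag{6}$$

**Theorem 2.** *Let $N_n=0$ and $P\in\mathcal P$. Suppose that $Y$ lies in a compact interval $J$ of length $\Delta$, and that $v=E(Y-Q(X))^2>0$.*

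*(i) If $D(g_n)\to0$ in probability at every law in $\mathcal P$ with bounded response, then for $0<\varepsilon<\varepsilon_1$,*

$$\liminf n^{-1}\log P\{D(g_n)\ge\varepsilon\}\ge-B(\varepsilon).$$

*(ii) If $K$ is any probability density and (3) holds, then for $0<\varepsilon<v/(4\Delta)$,*

$$\lim n^{-1}\log P\{D(Q_n)\ge\varepsilon\}=-B(\varepsilon).$$

*If $J_x=J$ for $F$-almost all $x$, this holds for all $0<\varepsilon<\varepsilon_1$. If $0\in J$, both assertions also hold for $Q_n^*$, with any $L_n\to\infty$.*

The exponent does not depend on the kernel or the bandwidth. For binary responses with $0<Q<1$, it is optimal at every error level below the largest possible one.

The change of measure used below is due to Bahadur (1960). The use of countable closed covers follows the topological criteria of Le Cam and Schwartz (1960) and Dembo and Peres (1994), which concern consistency without a rate. The counting in Lemma 3 adapts the partition argument of Devroye (1983) and Zhao (1985). Section 2 contains the lemmas, and Section 3 the proofs of the results above.

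## 2. SOME LEMMAS

Symbols such as $F',f',Q'$ refer to the law $P'$. We use the following standard facts. Divergence is weakly lower semicontinuous. Laws with uniformly bounded divergence from a fixed probability measure have uniformly integrable densities with respect to it. They are therefore tight, and weak convergence among them implies convergence on every Borel set.

**Lemma 1.** *Let $P,P'\in\mathcal P$, and suppose that the mean error of $g_n$ tends to zero in probability at $P'$. Let $\phi(x,q)\ge0$ be Borel and continuous in $q$, with*

$$\int_{\{f'>0\}}\phi(x,Q'(x))F(dx)>\varepsilon.$$

*Then the event $E_n=\{\int\phi(x,g_n(x))F(dx)>\varepsilon\}$ satisfies $P'(E_n)\to1$. If $N_n=0$ or $F'=F$, then*

$$\liminf n^{-1}\log P(E_n)\ge-KL(P'\|P).$$

*Proof.* Every $g$ sufficiently close to $Q'$ in $L_1(F')$ satisfies $\int\phi(x,g(x))F(dx)>\varepsilon$. Otherwise some sequence of counterexamples would converge to $Q'$ almost everywhere on $\{f'>0\}$, contrary to Fatou's lemma. This proves the first assertion.

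If $N_n=0$ or $F'=F$, the divergence between the laws of the data is $nKL(P'\|P)$. Restricting to the partition generated by $E_n$ gives

$$nKL(P'\|P)\ge P'(E_n)\log\big(1/P(E_n)\big)-\log2.\qquad\blacksquare$$

For a consistent estimate $g_n$, an integer $k\ge1$ and $\varepsilon>0$, let $\mathcal U(k,\varepsilon)$ be the set of $P\in\mathcal P$ such that

$$P\Big\{\int(|g_n|-k)_+\,dF>\varepsilon\Big\}\le e^{-n/k}\quad\text{for all }n\ge k.\tag{7}$$

We have $\int(|g_n|-k)_+dF\le D(g_n)+\int(|Q|-k)_+dF$. Hence a law at which (2) holds with $\varepsilon/2$ in place of $\varepsilon$ belongs to $\mathcal U(k,\varepsilon)$ for all large $k$.

**Lemma 2.** *There are $k'$ and $t$ such that $H_{t,k'}\le3\varepsilon$ on $\mathcal U(k,\varepsilon)$. Here $t=\infty$ in Case I, and $0<t<\infty$ in Case II.*

*Proof.* Let $P\in\mathcal U(k,\varepsilon)$.

*Case I.* Choose $C$ with $n+N_n\le Cn$ infinitely often, and put $\delta=(1-e^{-1/(Ck)})/2$. We claim that

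$$\int_U(R-k)_+\,dF\le\varepsilon\quad\text{whenever }F(U)\le\delta.\tag{8}$$

Suppose that this fails for some $U$. Choose $m$ so large that $R_m=\min(R,m)-1/m$ satisfies $\int_U(R_m-k)_+dF>\varepsilon$. Choose a Borel sign $s(x)$ such that the essential supremum of $s(x)Y$ given $X=x$ is $R(x)$. Put

$$S=\{(x,y):\ |y|\le M,\text{ and either }x\notin U\text{ or }s(x)y\ge R_m(x)\}.$$

As $M\to\infty$, the set $U_M=\{x\in U:P(S\mid X=x)>0\}$ increases to $U$, up to a null set. We can therefore fix $M$ with

$$\int_{U_M}(R_m-k)_+\,dF>\varepsilon,\qquad P(S)>1-2\delta=e^{-1/(Ck)}.$$

The law $P'=P(\cdot\mid S)$ belongs to $\mathcal P$. On $U_M$ we have $f'>0$ and $|Q'|\ge R_m$, $F$-almost everywhere. By Lemma 1, the event in (7) has $P'$-probability tending to one.

Given that all $n+N_n$ pairs fall in $S$, they form a sample from $P'$. So the event in (7) has $P$-probability at least $P(S)^{Cn}/2$ infinitely often. This contradicts (7) and proves (8).

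Put $k'=k+\varepsilon/\delta$. If $F\{R>k'\}>\delta$, then, since $F$ has no atoms, this set has a subset of mass $\delta$, which violates (8). Hence (8) applies to $U=\{R>k'\}$, and $H_{\infty,k'}(P)\le\varepsilon$.

*Case II.* Put $t=1/(2k\varepsilon)$. For $M>0$, let

$$\zeta(y)=t(\min(y,M)-k),\qquad w(x)=\log E(e^{\zeta(Y)}\mid X=x).$$

Let $m(x)$ be the mean of $\zeta$ under the conditional law of $Y$ reweighted by $e^{\zeta-w(x)}$. The divergence of this reweighted law from the original is $m(x)-w(x)$, so $m\ge w$.

Suppose that $\int w_+dF>t\varepsilon$. Then there is $U\subset\{w>0\}$ with

$$t\varepsilon<\int_Um\,dF<2t\varepsilon.$$

Let $P'$ have design $F$, the reweighted conditional laws on $U$, and the original ones elsewhere. Its density with respect to $P$ is bounded, so $P'\in\mathcal P$. Moreover $KL(P'\|P)<2t\varepsilon=1/k$, and $Q'\ge k+m/t$ on $U$. Lemma 1 now contradicts (7).

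Letting $M\to\infty$, and repeating the argument with $-Y$, we find that both functions

$$w^\pm(x)=\big(\log E(e^{t(\pm Y-k)}\mid X=x)\big)_+$$

have $F$-integral at most $t\varepsilon$. Finally,

$$\log E(e^{t(|Y|-k')_+}\mid X=x)\le\log\big(1+2e^{-t(k'-k)}e^{w^++w^-}\big)\le w^++w^-+2e^{-t(k'-k)}.$$

Choose $k'$ so that the last term is at most $t\varepsilon$. $\blacksquare$

For a bounded Borel function $s$ on $R^r$, write $s^h(u)=\int K_h(u-x)s(x)\,dx$.

**Lemma 3.** *Let $K$ be any probability density, assume (3), and let $m=m_n\ge n$. Fix a bounded Borel function $\varphi$ and a constant $M$. Let $z$ range over the functions*

$$z(u,y)=s_0^h(u)+s_1^h(u)\varphi(y),\qquad|s_0|,|s_1|\le M.$$

*For every $c>0$, uniformly over any family of laws with tight designs, we have in outer probability*

$$P\Big\{\sup_z\Big[\frac1m\sum_{i=1}^mz(X_i,Y_i)-\log\int e^z\,dP\Big]\ge c\Big\}\le e^{-m(c-o(1))}.\tag{9}$$

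*In particular, let $b(x)=m^{-1}\sum_{i\le m}K_h(X_i-x)\varphi(Y_i)$. For every $\delta>0$ there is $c>0$ such that, with the same uniformity,*

$$P\Big\{\int|b-Eb|\,dx>\delta\Big\}\le e^{-cm}\quad\text{for large }n.\tag{10}$$

*Proof.* Fix $\eta>0$. Choose a cube $A$ such that, for all laws in the family, $F(A^c)\le\eta$ and $2F(A^c)^\eta\le e^{-c}$. The probability that more than $\eta m$ points fall outside $A$ is at most $2^mF(A^c)^{\eta m}\le e^{-cm}$.

Translation is continuous in $L_1$. So there is $\gamma>0$ such that $|s^h(u)-s^h(u')|\le\eta$ whenever $|s|\le M$ and $\|u-u'\|\le\gamma h$. Divide $A$ into $O(h^{-r})$ cubes of diameter at most $\gamma h$. Classify the functions $z$ by the values of $s_0^h$ and $s_1^h$ at the centers, rounded to multiples of $\eta$. There are $\exp O(h^{-r})=e^{o(m)}$ classes.

Two functions in one class differ by $O(\eta)$ on $A\times R$, and all the functions are uniformly bounded. Outside the exceptional event above, their brackets in (9) therefore differ by at most $C\eta$, where $C$ depends only on $M$ and $\varphi$. For a fixed representative, Markov's inequality shows that the bracket is at least $c-C\eta$ with probability at most $e^{-m(c-C\eta)}$. Summing over the classes and letting $\eta\to0$ proves (9).

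For (10), take $s_0=0$ and $s_1=\theta\operatorname{sign}(b-Eb)$. By Hoeffding's lemma, the bracket is at least

$$\theta\int|b-Eb|\,dx-\theta^2\|\varphi\|_\infty^2/2.$$

Now fix a small $\theta>0$ and apply (9). $\blacksquare$

**Lemma 4.** *Let $K$ be any probability density, assume (3), and let $P\in\mathcal P$, $|\varphi|\le k$ and $L_n\to\infty$. As an estimate of $q(x)=E(\varphi(Y)\mid X=x)$, the function $g_n=b_n[\varphi]/d_n$ has an exponential bound at $P$. If $Y$ is bounded, then $Q_n$ has an exponential bound at $P$.*

*Proof.* Since $|g_n|\le k$,

$$f|g_n-q|\le k|f-d_n|+|b_n[\varphi]-fq|.$$

Also $|f-d_n|\le|f-a_n|+|f-a_n'|+1/L_n$. Integrate over a large cube $A$, and bound the contribution of $A^c$ by $2kF(A^c)$. The expectations of $a_n$, $a_n'$ and $b_n[\varphi]$ converge in $L_1(dx)$ to $f$, $f$ and $fq$. Thus (10) gives the result. For $Q_n$, replace $d_n$ by $a_n$. $\blacksquare$

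The next lemma is the covering argument of Devroye and Wagner (1980a) and Spiegelman and Sacks (1980). Put $\bar f(x)=\int K_h(u-x)F(du)$. In Lemmas 5 and 6, $0/0$ is read as $0$.

**Lemma 5.** *Under (5), there is a constant $\kappa$ such that, for all $F,h,u,n$,*

$$\int\frac{K_h(u-x)}{\bar f(x)}F(dx)\le\kappa,\qquad E\int\frac{K_h(u-x)\,F(dx)}{K_h(u-x)+\sum_{i=2}^nK_h(X_i-x)}\le\frac\kappa n.$$

*Proof.* Cover the ball of radius $\rho_1h$ about $u$ by a bounded number of cubes $A$ of diameter at most $\rho_0h$, and discard those with $F(A)=0$. On $A$, the first integrand is at most $\beta/(\alpha F(A))$. The second is at most $\beta/(\alpha(1+N))$, where $N$ is binomial with parameters $n-1$ and $F(A)$. Now use $E(1+N)^{-1}\le1/(nF(A))$. $\blacksquare$

The last lemma controls the large responses. It is essential that its exponent does not depend on $L$.

**Lemma 6.** *Assume (3) and (5), and let $F_0$ have a density. Let $\varepsilon>0$, and let $\mathcal K$ be a weakly compact set of laws on which $KL(F\|F_0)$ is bounded and $H_{t,k}\le\varepsilon$. Suppose that $t=\infty$ or that $N_n/n\to\infty$. For a fixed integer $L\ge1$, put*

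$$\psi(y)=(\min(|y|,L)-k)_+,\qquad T_n=b_n[\psi]/\max(a_n,a_n',1/L).$$

*There is $c>0$, independent of $L$, such that*

$$\sup_{P\in\mathcal K}P\Big\{\int T_n\,dF>(\kappa+5)\varepsilon\Big\}\le e^{-cn}\quad\text{for }n\ge n_0(\mathcal K,L).$$

*Proof.* Take $c=1$ if $t=\infty$, and $c=t\varepsilon/(2\kappa)$ otherwise. If the assertion fails, then along a subsequence there are laws $P_n\in\mathcal K$ that violate it and converge weakly to some $P\in\mathcal K$. Write $F_n$, $f_n$ and $\bar f_n$ for their designs, densities and smoothed densities.

With $p_n=dF_n/dF_0$, we have

$$(f_n-m_1m_2)_+\le(p_n-m_1)_+f_0+m_1(f_0-m_2)_+.$$

Choosing first $m_1$ and then $m_2$, we obtain $m=m_1m_2$ with $\int(f_n-m)_+dx\le\varepsilon/L$ for all $n$. Since $T_n\le L$,

$$\int T_n\,dF_n\le\varepsilon+\int T_n\min(f_n,m)\,dx.\tag{11}$$

*The case $t=\infty$.* Under $P$ we have $\psi(Y)\le\psi(R(X))$ a.s., and $\int\psi(R)\,dF\le\varepsilon$. Let $0<\gamma<\varepsilon$. Choose a continuous, compactly supported $w:R^r\to[0,L]$ with $\int|w-\psi(R)|\,dF<\gamma$.

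The function $\eta(x,y)=(\psi(y)-w(x))_+$ is continuous and bounded by $L$. By weak convergence, for large $n$,

$$\int\eta\,dP_n<\gamma,\qquad\int w\,dF_n<2\varepsilon.$$

From the definition of $T_n$,

$$T_n(x)\le w(x)+\frac Ln\sum_{i=1}^nK_h(X_i-x)\big(|w(X_i)-w(x)|+\eta(X_i,Y_i)\big).$$

As $w$ is uniformly continuous, (11) gives

$$\int T_n\,dF_n\le3\varepsilon+o(1)+\frac{mL}n\sum_{i=1}^n\eta(X_i,Y_i),$$

where the $o(1)$ is deterministic. Put $\theta=3mL/\varepsilon$. The last term exceeds $\varepsilon$ with probability at most

$$e^{-3n}\big(1+(e^{\theta L}-1)\gamma/L\big)^n.$$

This is at most $e^{-2n}$ if $\gamma$ was chosen small enough, which is a contradiction.

*The case $t<\infty$.* Put $\xi=e^{t\psi}-1$ and

$$V_n(x)=\frac1{\bar f_n(x)}\int K_h(u-x)\xi(y)\,P_n(du,dy),\qquad w_n=\frac1t\log(1+V_n).$$

Then $0\le w_n\le L$. We first show that

$$\limsup\int w_n\,dF_n\le(1+\kappa)\varepsilon.\tag{12}$$

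For any bounded, uniformly continuous $V\ge0$, we have $tw_n\le\log(1+V)+V_n/(1+V)$. Fubini's theorem, Lemma 5, the compact support of $K$ and weak convergence give

$$\limsup t\int w_n\,dF_n\le\int\log(1+V)\,dF+\kappa\int\frac{\xi(y)}{1+V(u)}\,P(du,dy).$$

Let $V$ tend in $L_1(F)$ to $V^*(x)=E(\xi(Y)\mid X=x)$, computed under $P$. We have $V^*/(1+V^*)\le\log(1+V^*)$ and $\int\log(1+V^*)\,dF\le tH_{t,k}(P)\le t\varepsilon$. This proves (12).

Next put $W=b_n[\psi]-w_na_n$, $d=\max(a_n,a_n',1/L)$ and $\bar d=\max(\bar f_n,1/L)$. Then $W_+\le Ld$ and $\bar d-d\le|a_n'-\bar f_n|$, so

$$T_n\le w_n+W_+/d\le w_n+W_+/\bar d+L^2|a_n'-\bar f_n|.$$

Let $s=I(W>0)\min(f_n,m)/\bar d$. By (11) and (12),

$$\int T_n\,dF_n\le(\kappa+2)\varepsilon+o(1)+mL^2\int|a_n'-\bar f_n|\,dx+\int Ws\,dx.\tag{13}$$

By (10), the term involving $a_n'$ exceeds $\varepsilon$ with probability at most $e^{-c'(n+N_n)}$ for some $c'>0$. Since $N_n/n\to\infty$, this is $o(e^{-cn})$.

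For the last term, note that $0\le s\le mL$, and that $s^h\le\kappa$ by Lemma 5. The function

$$z(u,y)=\frac t\kappa\int K_h(u-x)s(x)\big(\psi(y)-w_n(x)\big)\,dx$$

has the form required in Lemma 3. Its sample mean is $(t/\kappa)\int Ws\,dx$. Convexity of the exponential and the definition of $w_n$ give

$$\int e^z\,dP_n\le1+\frac1\kappa\int s(x)\int K_h(u-x)\big(e^{t(\psi(y)-w_n(x))}-1\big)P_n(du,dy)\,dx=1.$$

By (9), the probability that $\int Ws\,dx>\varepsilon$ is at most $e^{-n(2c-o(1))}$. Together with (13), this is a contradiction. $\blacksquare$

## 3. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Fix $k$ and put $q_k(x)=E(\tau_k(Y)\mid X=x)$. When $L_n\ge k$,

$$D(Q_n^*)\le\int T_n\,dF+\int\Big|\frac{b_n[\tau_k]}{d_n}-q_k\Big|\,dF+E(|Y|-k)_+,\tag{14}$$

where $T_n$ is formed with $L=L_n$. The middle term has an exponential bound by Lemma 4. Since $d_n\ge a_n$, Lemma 5 gives

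$$E\int T_n\,dF\le\kappa E(|Y|-k)_+.$$

Letting $n\to\infty$ and then $k\to\infty$ proves consistency. In particular, (c) implies (a).

*(b) implies (c).* Let $F_0$ be a reference design. Apply (b) with $\varepsilon=1,1/2,\dots$, and intersect each resulting set with the sets $\{KL(F\|F_0)\le i\}$, $i\ge1$. This gives countably many closed sets $\mathcal K_j$ with $H_{t_j,k_j}\le\varepsilon_j$ on $\mathcal K_j$. Each $P\in\mathcal C$ belongs to such sets with $\varepsilon_j$ arbitrarily small.

By Jensen's inequality, $E(|Y|-k_j)_+\le\varepsilon_j$ on $\mathcal K_j$. Thus $\mathcal K_j$ is tight, and hence compact. Lemma 6 supplies $c_j>0$ and integers $n_0(\mathcal K_j,L)$.

Let $\ell_n$ be the largest positive integer $\ell\le n$ such that $n\ge n_0(\mathcal K_j,L)$ for all $j,L\le\ell$. If there is none, put $\ell_n=1$. Then $\ell_n\to\infty$. If $L_n\le\ell_n$ and $P\in\mathcal K_j$, then for large $n$,

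$$P\Big\{\int T_n\,dF>(\kappa+5)\varepsilon_j\Big\}\le e^{-c_jn}.$$

By (14) with $k=k_j$, the probability that $D(Q_n^*)>(\kappa+7)\varepsilon_j$ is exponentially small. Since $\varepsilon_j$ can be arbitrarily small, (c) follows.

*(a) implies (b).* Let $g_n$ be as in (a), and let $P_0$ be a reference law. For each $\varepsilon>0$, the sets

$$\mathcal K(k,\varepsilon)=\{P\in\mathcal U(k,\varepsilon):\ KL(P\|P_0)\le k,\ E|Y|\le k\},\qquad k\ge1,\tag{15}$$

cover $\mathcal C$. By Lemma 2, it suffices to prove that they are weakly closed.

Let $P_j\in\mathcal K(k,\varepsilon)$ converge weakly to $P$. The last two constraints in (15) pass to the limit, so $P\in\mathcal P$. Fix $n\ge k$, and let $\Pi_j$ and $\Pi$ be the laws of the data. Their divergences from the corresponding law under $P_0$ are at most $(n+N_n)k$. Hence $\Pi_j\to\Pi$ and $F_j\to F$ on all Borel sets.

For a value $\omega$ of the data, put

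$$\Psi_j(\omega)=\int(|g_n(x,\omega)|-k)_+\,F_j(dx),$$

and define $\Psi$ likewise with $F$. Truncating the integrand shows that $\liminf\Psi_j\ge\Psi$. So $\{\Psi>\varepsilon\}$ is contained in the union of the increasing sets $A_i=\bigcap_{j\ge i}\{\Psi_j>\varepsilon\}$. For each $i$,

$$\Pi(A_i)=\lim_j\Pi_j(A_i)\le e^{-n/k}.$$

Thus (7) holds at $P$, as required.

Finally, suppose that there is only a reference design, and that $g_n(x,\cdot)$ is continuous. In (15), replace the constraint on $KL(P\|P_0)$ by $KL(F\|F_0)\le k$. We still have $F_j\to F$ on all Borel sets, and $\Pi_j\to\Pi$ weakly.

By Skorokhod's theorem, take $\omega_j\sim\Pi_j$ and $\omega\sim\Pi$ with $\omega_j\to\omega$ a.s. Continuity, truncation and uniform integrability of $dF_j/dF_0$ give $\liminf\Psi_j(\omega_j)\ge\Psi(\omega)$. Fatou's lemma then gives (7) at $P$. $\blacksquare$

**Proof of Corollary 1.** Under the stated condition, dominated convergence gives $H_{t,k}(P)\to0$ as $k\to\infty$, with $t=\infty$ in Case I. Apply Theorem 1 to $\{P\}$, with $P$ as reference law.

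Conversely, if (2) holds for one $\varepsilon$, then $P\in\mathcal U(k,2\varepsilon)$ for large $k$. By Lemma 2, some $H_{t,k'}(P)$ is finite. This implies the stated condition. $\blacksquare$

**Proof of Corollary 2.** The class $\Gamma$ is weakly compact and has a reference design. Suppose that $G$ is light. In Case I, $H_{\infty,k}=0$ on $\Gamma$ for large $k$. In Case II,

$$H_{t,k}\le t^{-1}e^{-tk}\int e^{t|y|}G(dy)\quad\text{on }\Gamma.$$

So (b) holds in both cases. If $G$ is not light, the law $P_1\in\Gamma$ under which $X$ and $Y$ are independent violates the condition of Corollary 1.

Now suppose that $G$ is not light and is carried by the integers. The product of the uniform law and weights proportional to $2^{-|y|}$ is a reference law for $\Gamma$. Fix a consistent estimate. Every law in $\Gamma$ at which (2) holds for some $\varepsilon$ belongs to one of the closed sets $\mathcal K(k,i)$ of (15), with $k,i$ positive integers.

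These sets are nowhere dense in $\Gamma$. Indeed, for $P\in\Gamma$ and $0<\theta<1$, the law $(1-\theta)P+\theta P_1$ violates the conclusion of Lemma 2.

On the other hand, the noiseless laws form a dense $G_\delta$ subset of $\Gamma$. To approximate $P$, divide $[0,1]^r$ into small cubes $A$. Split each $A$ into sets of volumes $P\{X\in A,Y=y\}$, and give the response the value $y$ on the corresponding set. For the $G_\delta$ property, note that the noiseless laws are the zeros of the upper semicontinuous function

$$P\mapsto\inf_{w\in C([0,1]^r)}\int(\arctan y-w(x))^2\,dP.$$

Baire's theorem completes the proof. $\blacksquare$

**Proof of Theorem 2.** The function $\chi_x$ is log-concave and upper semicontinuous. It has maximum $1$ at $Q(x)$, vanishes outside $J_x$, and is positive and continuous in the interior of $J_x$.

(i) Let $q$ be admissible in (6). Replace it by $Q+\theta(q-Q)$, with $\theta<1$ close to one. This preserves admissibility and does not decrease $\chi_x(q(x))$. Now $q(x)$ is interior to $J_x$, unless $J_x$ is a point.

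There is therefore a Borel function $t(x)$ such that the conditional law of $Y$, tilted by $e^{t(x)y}$, has mean $q(x)$. We take $t(x)=0$ when $J_x$ is a point. This $t(x)$ attains the infimum defining $\chi_x(q(x))$. Define

$$dP'=Z^{-1}e^{t(x)(y-q(x))}\,dP,\qquad Z=\int\chi_x(q(x))F(dx).$$

Then $F'$ is equivalent to $F$, $Q'=q$, and $KL(P'\|P)=-\log Z$. Apply Lemma 1 with $\phi(x,q)=|q-Q(x)|$, and take the supremum over $q$.

(ii) By Lemma 4, part (i) applies to $Q_n$ and $Q_n^*$. It remains to bound the probability from above.

*Step 1: a supporting line.* The function $p=e^{-B}$ is nonincreasing and concave on $(-\infty,\varepsilon_1)$. For concavity, take two admissible functions $q_1,q_2$ and $0<\theta<1$. By Lyapunov's convexity theorem, some set carries the fraction $\theta$ of each of the four integrals $\int\chi_x(q_i(x))F(dx)$ and $\int|q_i-Q|\,dF$. Use $q_1$ on this set and $q_2$ elsewhere.

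For $0<\varepsilon<\varepsilon_1$, let $-\lambda\le0$ be the slope of a supporting line of $p$ at $\varepsilon$. Every Borel $q$ with $q(x)\in J_x$ is admissible at all levels below $\int|q-Q|\,dF$. Therefore

$$\int\big[\chi_x(q(x))+\lambda|q(x)-Q(x)|\big]F(dx)\le p(\varepsilon)+\lambda\varepsilon.\tag{16}$$

We claim that, in the ranges stated in (ii), this holds for all $J$-valued $q$. There is nothing to prove if $J_x=J$ almost everywhere.

So let $\varepsilon<v/(4\Delta)$, and put $\theta=2\varepsilon/v$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$. Reweight the conditional law by $1+\theta(y-Q(x))$, which is positive. The new law has mean $q=Q+\theta\sigma^2$ and divergence at most $\theta^2\sigma^2$ from the original. By Jensen's inequality, $\chi_x(q(x))\ge e^{-\theta^2\sigma^2(x)}$. Hence

$$\int|q-Q|\,dF=2\varepsilon,\qquad\int\chi_x(q(x))F(dx)\ge1-4\varepsilon^2/v.$$

In particular $\varepsilon<\varepsilon_1$, and (16) gives $\lambda\le4\varepsilon/v<1/\Delta$. Wherever a $J$-valued function leaves $J_x$, the integrand in (16) is thus at most $1$, which is its value at $Q(x)$. This proves the claim.

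*Step 2: finitely many tilts.* Let $\mathcal T$ run through finite sets that contain $0$ and increase to the rationals. Define $\chi_x^{\mathcal T}$ by restricting the infimum in $\chi_x$ to $t\in\mathcal T$. Since $J$ is compact,

$$\max_{q\in J}\big[\chi_x^{\mathcal T}(q)+\lambda|q-Q(x)|\big]\ \downarrow\ \max_{q\in J}\big[\chi_x(q)+\lambda|q-Q(x)|\big].$$

The last maximum is a supremum over the rationals in $J$ and the endpoints of $J_x$. It can therefore be approached by Borel choices of $q(x)$, and (16) bounds its integral.

Fix $\delta>0$. By bounded convergence, we can choose $\mathcal T$ so that every $J$-valued $g$ with $\int|g-Q|\,dF\ge\varepsilon$ satisfies

$$\int\chi_x^{\mathcal T}(g(x))F(dx)\le p(\varepsilon)+\delta.\tag{17}$$

*Step 3: the probability bound.* Let $g_n$ be $Q_n$, or $Q_n^*$ if $0\in J$. Then $g_n$ is $J$-valued. Put $b_n(x)=n^{-1}\sum K_h(X_i-x)Y_i$. The function $b_n-a_ng_n$ is zero for $Q_n$, and is $O(1/L_n)$ uniformly for $Q_n^*$.

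Choose a cube $A$ with $F(A^c)<\delta$. For $x\in A$, let $t(x)$ be the least element of $\mathcal T$ attaining $\chi_x^{\mathcal T}(g_n(x))$. Put $t(x)=0$ elsewhere. The function

$$z(u,y)=\int K_h(u-x)\,t(x)\big(y-g_n(x)\big)\,dx,\qquad y\in J,$$

has the form required in Lemma 3, and

$$\frac1n\sum_{i=1}^nz(X_i,Y_i)=\int_At(x)\big(b_n(x)-a_n(x)g_n(x)\big)\,dx=o(1).$$

Put $\mu_t(u)=f(u)E(e^{tY}\mid X=u)$. For each of the finitely many $t\in\mathcal T$, the function $x\mapsto\int K_h(u-x)\mu_t(u)\,du$ converges to $\mu_t$ in $L_1(dx)$. By Jensen's inequality,

$$\int e^z\,dP\le\int e^{-t(x)g_n(x)}\int K_h(u-x)\mu_{t(x)}(u)\,du\,dx\le\int\chi_x^{\mathcal T}(g_n(x))F(dx)+\delta+o(1).$$

Both $o(1)$ terms are uniform in the data. By (17), on the event $D(g_n)\ge\varepsilon$ the supremum in (9) is at least $-\log(p(\varepsilon)+3\delta)$ for large $n$. Hence

$$\limsup n^{-1}\log P\{D(g_n)\ge\varepsilon\}\le\log(p(\varepsilon)+3\delta).$$

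This follows from Lemma 3 if the right side is negative, and is trivial otherwise. Let $\delta\to0$. $\blacksquare$

**Remark.** When $N_n=0$, the failure of (2) under Gaussian noise persists even if consistency is required only within the model $Y=Q(X)+\xi$, with $\xi$ standard normal and independent of $X$.

To see this, take a ball $U$ with $F(U)>0$ whose concentric double $2U$ has small mass. Add to $Q$ a smooth bump supported in $U$, with $L_1(F)$ norm greater than $\varepsilon$. Multiply $f$ by a smooth function with values in $[\eta,1]$, equal to $\eta$ on $U$ and to $1$ outside $2U$, and normalize. The resulting law $P'$ is in the model, and

$$KL(P'\|P)\le-\log(1-F(2U))+O(\eta).$$

This can be made arbitrarily small, so Lemma 1 gives $n^{-1}\log P\{D(g_n)\ge\varepsilon\}\to0$.
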